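# A Corrected Gaussian Approximation for the Multivariate Kolmogorov–Smirnov Statistic

Claude

*Autonomous unpublished manuscript*

The normalized Kolmogorov–Smirnov statistic in $d$ dimensions converges in law to the maximum of a Gaussian random field. For samples from a positive Lipschitz density on the unit cube, we find the term of order $n^{-1/2}$ in its distribution function, in every fixed dimension. For the two-sided statistic this term is a displacement of the level by $d/(6n^{1/2})$, whatever the density. The remaining error is $O(n^{-1/2-\eta})$ for some $\eta>0$, uniformly in the level. At levels bounded away from zero, the one-sided statistics have the same displacement and an additional skewness term. The proof combines an Edgeworth expansion on a random grid with a fluctuation identity for the loss caused by the grid.

## 1. Introduction and Summary.

Many test statistics are maxima of random fields. Their significance levels are usually computed by replacing the field with its Gaussian limit. For a one dimensional indexing set the error of this replacement is well understood. Its leading part comes from overshoot and skewness, and can often be removed by moving the boundary (Siegmund [17], Keener [11]). The classical proofs rest on first passage times, which a multidimensional indexing set does not provide.

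The Kolmogorov–Smirnov statistic is the basic example. Let $X_1,X_2,\dots$ be independent random vectors with distribution function $G$, and let $G_n$ be the empirical distribution function of the first $n$. Put
$$Z_n=n^{1/2}(G_n-G),\qquad D_n^{\pm}=\sup_t\{\pm Z_n(t)\},\qquad D_n=\max(D_n^+,D_n^-).$$
We assume throughout:

**(A)** $d\ge2$, and $G$ has a density $g$ on $[0,1]^d$ which is Lipschitz and strictly positive on the closed cube.

The probability integral transformation extends our results to every continuous distribution whose copula satisfies (A). Let $W$ be the continuous centered Gaussian field with covariance $G(t\wedge t')-G(t)G(t')$. The limiting distributions are
$$H(u)=P\{\max W\le u\},\qquad K(u)=P\{\max|W|\le u\}.$$
When $g=1$, $W$ is the pinned Brownian sheet.

Hogan and Siegmund [10] evaluated the tail of $H$ for the two dimensional pinned sheet; see also [1], [4]. For a different field, indexed by a two dimensional lattice, they proposed a heuristic displacement of the level by twice the one dimensional overshoot. They pointed out the difficulty of proving second order approximations, especially for fields like the pinned sheet, which have no evident reduction to one dimension. We prove such an approximation for the empirical field.

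**Theorem 1.** *Assume (A). There is an absolute constant $\eta>0$ such that*
$$\sup_{u\ge0}\Big|P\{D_n\le u\}-K\Big(u+\frac{d}{6n^{1/2}}\Big)\Big|=O(n^{-1/2-\eta}).$$

**Corollary to Theorem 1.** *Under (A), $K$ has a bounded density, and*
$$n^{1/2}\sup_u|P\{D_n\le u\}-K(u)|\to \frac d6\,\|K'\|_\infty .$$

**Theorem 2.** *Assume (A). There is a function $\gamma$ on $(0,\infty)$, depending on $G$, such that for each $u_0>0$, uniformly in $u\ge u_0$,*
$$P\{D_n^{\pm}\le u\}=H\Big(u+\frac{d}{6n^{1/2}}\Big)\pm n^{-1/2}\gamma(u)+O(n^{-1/2-\eta}).$$

The function $\gamma$ is a limit of ordinary Edgeworth skewness terms. We do not evaluate it in closed form.

For $d=1$ the conclusion of Theorem 1 is classical; see Pelz and Good [16]. For $d\ge 2$ the published results known to us are upper bounds on the error. Tusnády's coupling [19] gives $O(n^{-1/2}\log^2n)$ for the uniform distribution on the square. After discretization, the high dimensional central limit theorem of [8] gives $n^{-1/4}$, up to logarithms, in every dimension and at fixed positive levels. Rates near $n^{-1/2}$ for maxima of finitely many sums appear in [9], [15], [21], with constants depending on the correlation matrix. Here that matrix degenerates as the grid is refined. None of these bounds identifies a correction term.

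Section 2 shows that near maximizers of the field are usually close together. Section 3 gives an Edgeworth expansion for the maximum over a grid with spacing slightly larger than $1/n$. It uses Lindeberg's method with the smooth maximum, as in [7], and uses the summands already made Gaussian for smoothing, as in [15]. The essential estimate comes from a Haar decomposition of a single observation. Section 4 computes the loss due to the grid, by a version of the identities for Poisson sampling of Albrecher and Ivanovs [2] and Boxma and Mandjes [6]. The view of this loss as a local quantity at the maximizer goes back to [3]. The theorems are proved in Section 5, and Section 6 contains some remarks.

## 2. Notation and Near Ties.

Put $h=n^{-1/2}$ and $\ell=\log n$. We take $n$ large and, until the final proofs, $u\ge1/\ell$. Constants $C,c$ depend only on $d$ and $g$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le C\ell^Cy$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *almost always* if its complement has negligible probability. Distances in the cube are in the maximum norm, and $\varsigma$ denotes either sign $\pm1$.

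Let $\xi_k(t)=1\{X_k\le t\}-G(t)$, and let $\xi$ be a generic copy. With $W$ independent of the sample, a *hybrid field* is
$$Y=\varsigma h\sum_{k\le m}\xi_k+s^{1/2}W,\qquad s\ge0,\quad \tfrac12\le m/n+s\le1 .$$
Both $\varsigma Z_n$ and $W$ are hybrid fields. Almost always,
$$|Y(t)-Y(t')|\le\ell^2r^{1/2}\quad\text{whenever } |t-t'|\le r,\ \ 1/n\le r\le1. \tag{2.1}$$
For the empirical part this follows from Bernstein's inequality on the lattice of mesh $1/n$ and monotonicity. For $W$ it follows from the Dudley and Borell inequalities.

Put $\kappa=\ell^{-8}$ and
$$Q_0=[0,\kappa]^d,\qquad Q_1=(1-\kappa,1]^d,\qquad Q=[\kappa,1]^d\setminus Q_1 .$$
Since $Y$ vanishes on the lower faces of the cube and at $(1,\dots,1)$, (2.1) implies
$$|Y|\le\ell^{-2}\quad\text{off }Q. \tag{2.2}$$

For a function $y$ and a nonempty indexing set $\Lambda$, let
$$M^\pm_\Lambda(y)=\sup_\Lambda(\pm y),\qquad R_\Lambda^+=M_\Lambda^+-u,\qquad R_\Lambda^-=u-M_\Lambda^- .$$
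The symbol $R_\Lambda$ stands for any one of the three functionals
$$R^+_\Lambda,\qquad R^-_\Lambda,\qquad \min(R^+_\Lambda,R^-_\Lambda).$$
Each satisfies $R_\Lambda(y+x)=R_\Lambda(y)+x$ for constant $x$. The *active sign* $\chi$ is $+$ for the first functional and $-$ for the second. For the third it is the sign attaining the minimum, with $+$ in case of equality. Thus $R_\Lambda=\chi(M_\Lambda^\chi-u)$. We omit $\Lambda$ when it is the whole cube.

A function $f$ is *admissible* if $f'=0$ outside $[-u/2,u/2]$ and $f,f',\dots,f^{(7)}$ are continuous and bounded by 1.

Finally, let $\mathcal N_\Lambda(y,a)=\{t\in\Lambda:y(t)\ge\sup_\Lambda y-a\}$, and define the *spread* $\delta_\Lambda(y,a)$ as follows.

- It is 0 if $|R_\Lambda|>2u/3$.
- It is 1 if $|R_\Lambda|\le2u/3$, $R_\Lambda$ is the third functional, and $|R_\Lambda^+-R_\Lambda^-|\le a$.
- Otherwise it is the diameter of $\mathcal N_\Lambda(\chi y,a)$.

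**Lemma 2.1.** *For a hybrid field $Y$, a nonrandom $\Lambda$, $a\ge h$ and $\rho>0$,*
$$P\{\delta_\Lambda(Y,a)>\rho\}\lesssim a\rho^{-1/2}.$$

**Proof.** Since powers of $\ell$ are free, we may assume $\rho\le\kappa$, $a\le1/(12\ell)$ and $n\rho\kappa^d\ge\ell^{10}$. The near maximizers that matter then satisfy $|Y|\ge1/(4\ell)$. By (2.2) we may restrict attention to $\Lambda\cap Q$.

Fix a coordinate $i$. Divide $(0,1]$ into $q=\lceil3/\rho\rceil$ equal intervals $I_j$, and put
$$B_j=\{t\in\Lambda\cap Q:t_i\in I_j\},\qquad m_j^\pm=\sup_{B_j}(\pm Y).$$
The block $B_1$ is empty. Let $E_j=\{x:x_i\in I_j,\ x_l\le\kappa\text{ for }l\ne i\}$ for $j\le q$, and $E_{q+1}=Q_1$. Moving a unit of mass from $E_{j+1}$ to $E_{j-1}$ raises a distribution function by one on $B_j$ and leaves it unchanged on $B_{j'}$ for $|j'-j|\ge2$.

Consequently, for $2\le j\le q$ there are a $\sigma$-field $\mathcal G_j$ and a variable $\theta_j$ such that $Y-\theta_j$ on $B_j$, and $Y$ on these $B_{j'}$, are $\mathcal G_j$-measurable. There are two cases.

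If $m\ge n/4$, condition on $W$ and on all observations outside $E_{j-1}\cup E_{j+1}$. Let $\theta_j$ be $\varsigma h$ times the number of observations in $E_{j-1}$. This number is conditionally binomial. Almost always its variance $\sigma^2$ is at least $cn\rho\kappa^d$.

If $m<n/4$, then $s\ge1/4$. Let $\theta_j$ be the coefficient of $s^{1/2}W$ along the Cameron–Martin direction
$$t\mapsto P\{X\le t\mid X\in E_{j-1}\}-P\{X\le t\mid X\in E_{j+1}\},$$
and condition on the orthogonal part and on the sample. Then $\theta_j$ is normal with variance at least $c\rho\kappa^d$.

Within $2\ell\sigma$ of the mean, consecutive binomial probabilities have ratio $1+O(\ell/\sigma)$. So each atom within $\ell\sigma$ of the mean is at most $C\ell/\sigma$ times the mass strictly to either side of it. The normal density behaves in the same way. Hence almost always, for all $x$ and up to a negligible term,
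$$P\{x\le\pm\theta_j\le x+a\mid\mathcal G_j\}\lesssim a\rho^{-1/2}P\{\pm\theta_j>x\mid\mathcal G_j\}. \tag{2.3}$$

Fix a sign, omit it from the notation, and put $m_j^*=\max_{|j'-j|\ge2}m_{j'}$. If two near maximizers differ by more than $\rho$ in coordinate $i$, then $0\le m_j-m_j^*\le a$ for some $j$. By (2.3) this has probability
$$\lesssim a\rho^{-1/2}\sum_jP\{m_j>m_j^*\}$$
plus a negligible term. The sum is at most 2, because two indices satisfying $m_j>m_j^*$ must be adjacent.

There remains the event that $|M_\Lambda^++M_\Lambda^--2u|\le a$ with both maxima at least $1/(4\ell)$. By (2.1), points nearly attaining the two maxima are more than $\kappa$ apart. Use the blocks for $\rho=\kappa$. Then $M_\Lambda^++M_\Lambda^-=m_j^++m_{j'}^-$ for some $i$ and some $|j-j'|\ge2$. There are $\tilde O(1)$ choices, and by (2.3) each contributes $\tilde O(a)$. ∎

## 3. An Expansion for Discrete Indexing Sets.

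In Lemmas 3.1–3.4, $\Lambda$ is a nonrandom set of at most $n^{2d}$ points, $n^{0.1}\le\beta\le n^{1/2}$, and $f$ is admissible.

Define $R^\beta_\Lambda$ by replacing each maximum $\max x_j$ in the definition of $R_\Lambda$ by $\beta^{-1}\log\sum e^{\beta x_j}$, and the minimum by $-\beta^{-1}\log\sum e^{-\beta x_j}$. Put $F=f\circ R_\Lambda^\beta$, a smooth function on $\mathbb R^\Lambda$.

Let $\pi^\pm$ be the probability vectors proportional to $e^{\pm\beta y(t)}$. Let $p^+$ and $p^-=1-p^+$ be the corresponding weights in the smoothed minimum; for the first two functionals $p^\chi=1$. Then
$$\begin{gathered}\partial_tR_\Lambda^\beta=p^+\pi_t^++p^-\pi^-_t,\qquad \partial_{t'}\pi_t^\pm=\pm\beta\pi_t^\pm(1\{t=t'\}-\pi_{t'}^\pm),\\ \partial_tp^+=-\beta p^+p^-(\pi_t^+-\pi_t^-).\end{gathered} \tag{3.1}$$
A change of at most $1/\beta$ in $y$ changes each $\pi_t^\pm$ by a bounded factor. Repeated use of (3.1) therefore gives, for $1\le k\le7$,
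$$\sum_{t_1,\dots,t_k}\ \sup_{\|v\|_\infty\le1/\beta}|\partial_{t_1}\cdots\partial_{t_k}F(y+v)|\le C\beta^{k-1}. \tag{3.2}$$

Put $a=\ell^2/\beta$. Each smoothed functional is within $a/4$ of the original. Also,
$$\text{if } |R_\Lambda|\le2u/3\text{ and }\delta_\Lambda(y,a)<1,\text{ then }p^{-\chi}\text{ and }\pi^\chi(\Lambda\setminus\mathcal N_\Lambda(\chi y,a))\text{ are negligible.} \tag{3.3}$$

The Cameron–Martin space of $W$ consists of the functions $\psi(t)=\int_{[0,t]}k(x)\,dx$ with $\int k=0$ and $\|\psi\|^2=\int k^2/g<\infty$. Write $\langle\psi,W\rangle$ for the associated $N(0,\|\psi\|^2)$ variable.

**Lemma 3.1.** *There is a decomposition $\xi=\sum_j\psi_j+\psi_*$ into $\tilde O(1)$ random functions bounded by 1, with $E|\psi_*(t)|\le Cn^{-4}$. Each $\psi_j$ has at most $n^C$ possible values. For nonrandom numbers $V_j\in[n^{-C},1]$,*
$$\|\psi_j\|\le CV_j^{-1/2},\qquad E|\psi_j(t)|\le CV_j,\qquad E|\psi_j(t)-\psi_j(t')|\le C\min(V_j,|t-t'|).$$

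**Proof.** Let $U_k(x,\cdot)$ be the uniform distribution function on the dyadic interval of length $2^{-k}$ containing $x$. Put $T_0=U_0$ and $T_k=U_k-U_{k-1}$. Then $|T_k|\le1$ and $|\partial_tT_k|\le2^k$. For $k\ge1$, $T_k(x,t)=0$ unless $x$ and $t$ lie in the same dyadic interval of length $2^{1-k}$.

Let $x$ be the observation defining $\xi$, and $J=\lceil4\log_2n\rceil$. For $j\in\{0,\dots,J\}^d$ put $V_j=2^{-\sum j_i}$ and
$$\psi_j(t)=\prod_iT_{j_i}(x_i,t_i)\quad(j\ne0),\qquad \psi_0(t)=\prod_it_i-G(t).$$
Each $\psi_j$ is the distribution function of a signed measure of total mass zero. Its density is at most $C/V_j$ and is supported in a box of volume at most $CV_j$. This gives the first bound.

For fixed $t$ we have $P\{\psi_j(t)\ne0\}\le CV_j$, which gives the second. The third follows from this and the bound on $\partial_tT_k$, by changing one coordinate at a time. The remainder $\psi_*(t)=1\{x\le t\}-\prod_iU_J(x_i,t_i)$ vanishes unless $|x_i-t_i|\le2^{-J}$ for some $i$. ∎

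The next lemma exploits the balance between the first two bounds. Two Gaussian integrations by parts cost at most $1/V$, and averaging over the observation recovers a factor $V$.

**Lemma 3.2.** *Let $\xi^1,\dots,\xi^q$ be independent copies of $\xi$, independent of $W$. Let $k_i\ge2$, $k=\sum k_i\le7$, and $b=\sum\min(k_i-1,2)$. Uniformly in $y$, $0<s\le1$ and $|\theta|\le1$,*
$$EF^{(k)}(y+s^{1/2}W+\theta h\xi^1)\big[(\xi^1)^{\otimes k_1},\dots,(\xi^q)^{\otimes k_q}\big]\lesssim\beta^{k-b-1}s^{-b/2}.$$

**Proof.** Expand every direction by Lemma 3.1. There are $\tilde O(1)$ terms. By (3.2), a term containing $\psi_*$ is $O(\beta^6n^{-4})$.

Consider any other term. Among the directions coming from $\xi^i$, mark one with the smallest $V_j$, and call this value $V(i)$. Select $\min(k_i-1,2)$ of the unmarked directions from $\xi^i$. Conditionally on $\xi^1,\dots,\xi^q$, remove the $b$ selected derivatives by Gaussian integration by parts.

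This produces $s^{-b/2}$ times a Wick product of the variables $\langle\psi,W\rangle$. The product is bounded by
$$C\zeta^b\prod_iV(i)^{-1},\qquad \zeta=1+\max|\langle\psi,W\rangle|/\|\psi\|,$$
where the maximum runs over all nonzero possible values of all the $\psi_j$. Thus $\zeta$ depends only on $W$. Its moments are $\tilde O(1)$, and $\zeta\le\ell$ almost always.

Bound the remaining partial derivatives, of order $k-b$, by the suprema in (3.2) at the point $y+s^{1/2}W$. These do not depend on the $\xi^i$. Averaging over the $\xi^i$, the marked directions contribute at most $C\prod_iV(i)$. Now apply (3.2). ∎

Write $L_kF(y)=EF^{(k)}(y)[\xi^{\otimes k}]$. For a hybrid field, Lemma 3.2 gives $EL_3F(Y)\lesssim1/s$. This is not integrable at $s=0$, but the rarity of ties improves it.

**Lemma 3.3.** *For a hybrid field with $s>0$, $EL_3F(Y)\lesssim s^{-1/2}$.*

**Proof.** Expand as before, and consider directions $\psi_1,\psi_2,\psi_3$ with $V_1\le V_2\le V_3$. Integrate by parts only in the direction $\psi_3$, at cost $C\zeta(sV_3)^{-1/2}$.

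By (3.1), the Hessian of $R_\Lambda^\beta$ in the directions $\psi_1,\psi_2$ is
$$\beta\sum_\pm\pm p^\pm\operatorname{Cov}_{\pi^\pm}(\psi_1,\psi_2)-\beta p^+p^-\,(\pi^+-\pi^-)(\psi_1)\,(\pi^+-\pi^-)(\psi_2).$$
So by Lemma 3.1 the average of $|F''(y)[\psi_1,\psi_2]|$ over $\xi$ is at most
$$CV_1+C\beta|f'(R_\Lambda^\beta)|\Big(V_1p^+p^-+\sum_\pm p^\pm\sum_{t,t'}\pi_t^\pm\pi_{t'}^\pm\min(V_1,|t-t'|)\Big).$$
By (3.3) this is at most $CV_1+C\beta\min(V_1,\delta_\Lambda(y,a))$, up to a negligible term. Lemma 2.1 gives
$$E\min(V_1,\delta_\Lambda(Y,a))=\int_0^{V_1}P\{\delta_\Lambda(Y,a)>\rho\}\,d\rho\lesssim aV_1^{1/2}.$$
Since $\beta a=\ell^2$, the term is $\lesssim V_1^{1/2}(sV_3)^{-1/2}\le s^{-1/2}$. ∎

**Lemma 3.4.**
$$EF(\varsigma Z_n)=EF(W)+\frac{\varsigma h}6EL_3F(W)+\tilde O\big(h(h\beta)^{1/3}\big).$$

**Proof.** Take $\varsigma=1$; for the other sign replace $\xi$ by $-\xi$. Put $s_m=(n-1-m)/n$ and $Y_m=h\sum_{k\le m}\xi_k+s_m^{1/2}W$. With $W'$ an independent copy of $W$,
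$$EF(Z_n)-EF(W)=\sum_{m=0}^{n-1}\{EF(Y_m+h\xi)-EF(Y_m+hW')\}.$$
Apply Taylor's formula to the first expectation in each term. For the second use
$$EF(y+hW')=F(y)+\frac{h^2}2L_2F(y)+\frac{h^4}4\int_0^1(1-\theta)EL_2^2F(y+h\theta^{1/2}W')\,d\theta .$$
By (3.2), the term $m=n-1$ is $O(h^3\beta^2)$. By Lemma 3.2 with multiplicities $(4)$ and $(2,2)$, every other term is
$$\tfrac16h^3EL_3F(Y_m)+\tilde O(h^4\beta/s_m).$$
These errors sum to $\tilde O(h^2\beta)$.

Next replace the $m$ empirical summands of $Y_m$ by Gaussian ones inside $L_3F$, using Taylor's formula with third order remainder. By Lemma 3.2 with multiplicities $(3,3)$ and $(3,2,2)$, each replacement costs $\tilde O(h^3\beta s_m^{-2})$. Raising the final variance from $1-1/n$ to 1 costs $\tilde O(h^2\beta)$, by the case $(3,2)$. Together with Lemma 3.3, this gives
$$EL_3F(Y_m)-EL_3F(W)\lesssim\min(h\beta s_m^{-2},s_m^{-1/2})\le(h\beta)^{1/3}/s_m .$$
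Summation over $m$ completes the proof. ∎

We now choose the grid. For an integer $n'$ with $n\le n'\le2n$, put
$$\varepsilon=(n')^{-0.99},\qquad \beta=(n')^{0.499}.$$
Let $\Pi_i$ consist of 0 and the points of a Poisson process of rate $1/\varepsilon$ on $[0,1]$. The $d$ processes are independent of each other and of everything else. Put $\Pi=\Pi_1\times\dots\times\Pi_d$. Almost always $|\Pi|\le n^{2d}$ and all gaps are at most $\ell^2\varepsilon$.

Let $\gamma_{n'}=\frac16EL_3F(W)$, with $\Lambda=\Pi$ and the expectation taken over $\Pi$ as well. This number depends on $n'$ but not on $n$.

**Lemma 3.5.**
$$Ef(R_\Pi(\varsigma Z_n))=Ef(R_\Pi(W))+\varsigma h\gamma_{n'}+\tilde O(hn^{-1/3000}).$$

**Proof.** Apply Lemma 3.4 conditionally on $\Pi$. It remains to remove the smoothing for $Y=\varsigma Z_n$ and $Y=W$. The difference $f(R_\Pi^\beta)-f(R_\Pi)$ is at most $a$ in absolute value, and is negligible if $\delta=\delta_\Pi(Y,a)$ vanishes.

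Put $\rho=n^{-0.993}$. By Lemma 2.1, $P\{\delta>\rho\}\lesssim n^{-0.0025}$.

For a fixed sign, let $\tau$ be the lexicographically first maximizer of $\pm Y$ on $\Pi$. If this sign is active and $0<\delta\le\rho$, then, outside an event of negligible probability, some $\Pi_i$ contains a Poisson point $x\ne\tau_i$ within $\rho$ of $\tau_i$. Deleting $x$ does not change $\tau$. By Mecke's formula, the expected number of such points is at most $2d\rho/\varepsilon=O(n^{-0.003})$.

The smoothing error is therefore $\tilde O(an^{-0.0025})=\tilde O(hn^{-0.0015})$. ∎

## 4. The Loss Due to the Grid.

Let $N$ be a Poisson process of unit rate, and $S(v)=\pm(N(v)-v)$ with either sign. Let $0=\Gamma_0<\Gamma_1<\cdots$ be the points of an independent Poisson process of rate $\omega=1/\mu$. Put
$$c(\mu)=E\sup_{v\le\Gamma_1}S(v).$$
Time reversal and $ES(\Gamma_1)=0$ show that $c(\mu)$ is the same for both signs. The process $v-N(v)$ has no upward jumps. By optional stopping, its supremum up to $\Gamma_1$ is exponential, with parameter $\theta>0$ solving $e^{-\theta}-1+\theta=1/\mu$. Hence
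$$c(\mu)=(\mu/2)^{1/2}-\tfrac16+O(\mu^{-1/2})\qquad(\mu\to\infty). \tag{4.1}$$
This is the source of the constant in Theorem 1.

Fix $\nu>0$, put $\Gamma=\Gamma_1\wedge\nu$, and let
$$M=\sup_{v\le\nu}S(v),\qquad M''=\max_{j\ge1}S(\Gamma_j\wedge\nu),\qquad \Delta=\sup_{v\le\Gamma}S(v)-S(\Gamma).$$
The following identity moves the loss from the location of the maximum to the beginning of the path.

**Lemma 4.1.** *The pairs $(M,S(\nu))$ and $(M''+\Delta,S(\nu))$ have the same law.*

**Proof.** Fix $\theta\ge0$ and real $x$, and put $k(v)=E\exp\{-\theta S(v)^++ixS(v)\}$. Spitzer's identity [18] and its continuous time version ([5], Chapter VI) state that, for $q>0$,
$$b(q):=\sum_{j\ge0}E\exp\Big\{-q\Gamma_j-\theta\max_{0\le l\le j}S(\Gamma_l)+ixS(\Gamma_j)\Big\}=\exp\sum_{j\ge1}j^{-1}E\big[e^{-q\Gamma_j}k(\Gamma_j)\big],$$
$$a(q):=\int_0^\infty e^{-q\nu}Ee^{-\theta M+ixS(\nu)}d\nu=q^{-1}\exp\int_0^\infty(k(v)-1)e^{-qv}\frac{dv}v .$$
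The exponent on the right of the first formula equals $\int_0^\infty k(v)e^{-qv}(1-e^{-\omega v})\,dv/v$. Hence $a(q)=a(q+\omega)b(q)$.

Now compute the same transform of $(M''+\Delta,S(\nu))$. The event $\Gamma_1>\nu$ contributes $a(q+\omega)$. On its complement, $M''+\Delta$ is the supremum up to $\Gamma_1$ plus the sampled maximum of the path restarted at $\Gamma_1$, with both endpoints included. By the Markov property and Mecke's formula this contributes $a(q+\omega)(b(q)-1)$.

The transforms agree, and both laws are continuous in $\nu$. ∎

Let $M'$ be the maximum of $S$ over the points $\Gamma_j\in(0,\nu]$, or $S(\nu)$ if there are none.

**Lemma 4.2.** *Suppose that $\nu$ and $\mu$ are within powers of $\ell$ of $n^{0.2}$ and $n^{0.01}$ respectively, and that $|m-\nu|\lesssim\nu^{1/2}$. Conditionally on $N(\nu)=m$, uniformly in $y$,*
$$E\max(y,M-c(\mu))-E\max(y,M')\lesssim\mu^2\nu^{-1/2}.$$

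**Proof.** All the maxima are bounded in absolute value by $m+\nu$, so events of negligible probability can be ignored. Almost always each gap between sampling points has length $\tilde O(\mu)$ and contains $\tilde O(\mu)$ jumps. Then $\Delta$, $M-M'$ and $M-M''$ are $\tilde O(\mu)$.

The Komlós–Major–Tusnády theorem [12] provides a Brownian bridge $B$ with
$$P\Big\{\sup_{t\le1}|N(\nu t)-mt-m^{1/2}B(t)|>C\log m+x\Big\}\le Ce^{-cx}.$$
Put $e=S(\nu)$. The maximum of $m^{1/2}B(t)+et$ has tail $\Psi(y)=\exp\{-2y(y-e)/m\}$ for $y\ge e^+$, and $\Psi(y)=1$ otherwise. This function has Lipschitz constant $\tilde O(\nu^{-1/2})$.

Let $\mathcal H$ be generated by $\Gamma$ and the path up to $\Gamma$. Given $\mathcal H$, the remaining path is of the same kind, with $m$, $\nu$ and $e$ changed by $\tilde O(\mu)$. Applying the coupling to it shows that almost always, for all $y$,
$$P\{M''>y\mid\mathcal H\}=\Psi(y)+\tilde O(\mu\nu^{-1/2}). \tag{4.2}$$
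In particular, an interval of length $\tilde O(\mu)$ contains $M''$ with probability $\tilde O(\mu\nu^{-1/2})$. Since $\Delta$ is $\mathcal H$-measurable, Lemma 4.1 and (4.2) give
$$E\max(y,M-c(\mu))=E\max(y,M'')+\Psi(y)\,(E\Delta-c(\mu))+\tilde O(\mu^2\nu^{-1/2}).$$

Given $\Gamma=v\lesssim\mu$, the number of jumps in $[0,v]$ is binomial $(m,v/\nu)$. Its total variation distance from the Poisson law of mean $v$ is at most $mv^2/\nu^2+v|m/\nu-1|\lesssim\mu\nu^{-1/2}$. Hence $E\Delta-c(\mu)\lesssim\mu^2\nu^{-1/2}$.

Finally, $M''\ne M'$ forces $M''=e$. So replacing $M''$ by $M'$ costs $\tilde O(\mu^2\nu^{-1/2})$. ∎

We return to the field $z=\varsigma Z_n$ and fix a coordinate $i$. The derivative $\dot G_i=\partial G/\partial t_i$ is Lipschitz, and it is at least $c\kappa^{d-1}$ on $Q$. For admissible $f$ and bounded $w$ put
$$A(w)=E[\chi f'(R(W))w(\tau)],$$
where $\chi$ is the active sign for $W$ and $\tau$ is a maximizer of $\chi W$. This quantity does not depend on $n$.

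Let $r=1/\lceil n^{0.8}\rceil$ and $\Lambda^\circ=\{t\in[0,1]^d:t_i\in r\mathbb Z\}$. Write $R^\circ=R_{\Lambda^\circ}(z)$, and let $\chi^\circ$ be its active sign. Choose $\tau^\circ\in\mathcal N_{\Lambda^\circ}(\chi^\circ z,h)$ as a measurable function of the restriction of $z$ to $\Lambda^\circ$.

**Lemma 4.3.** *For $w=1$ and $w=\dot G_i^{1/2}$,*
$$E[\chi^\circ f'(R^\circ)w(\tau^\circ)]=A(w)+\tilde O(n^{-0.05}).$$

**Proof.** For this proof only, apply the smoothing of Section 3 with $\beta=n^{0.1}$ on the lattice $\Lambda$ of mesh $1/n$. Put
$$F_0=f'(R_\Lambda^\beta)\{p^+\pi^+(w)-p^-\pi^-(w)\}.$$
By (3.1), the absolute values of its third partial derivatives sum to at most $C\beta^3$. Lindeberg's method gives $EF_0(z)-EF_0(W)=O(h\beta^3)=O(n^{-0.2})$.

Let $Y$ be $z$ or $W$. By Lemma 2.1, $\delta(Y,3\ell^2/\beta)\le n^{-0.1}$ outside an event of probability $\tilde O(n^{-0.05})$. The function $w$ is Hölder continuous of order $1/2$. So when this inequality and (2.1) hold, $F_0(z)$ is within $\tilde O(n^{-0.05})$ of $\chi^\circ f'(R^\circ)w(\tau^\circ)$. Likewise $F_0(W)$ is within $\tilde O(n^{-0.05})$ of $\chi f'(R(W))w(\tau)$. ∎

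Let $\Lambda_i=\Pi_1\times\dots\times\Pi_i\times[0,1]^{d-i}$. Thus $\Lambda_0$ is the cube and $\Lambda_d=\Pi$.

**Lemma 4.4.**
$$Ef(R_{\Lambda_{i-1}}(z))-Ef(R_{\Lambda_i}(z))=(\varepsilon/2)^{1/2}A(\dot G_i^{1/2})-\frac h6A(1)+\tilde O(hn^{-0.005}).$$

**Proof.** Write $t=(x,t')$, where $x$ is coordinate $i$. The $k$th *slab* is the set $(k-1)r<x\le kr$. Let $\mathcal F$ be generated by the slab to which each observation belongs, the other $d-1$ coordinates of each observation, and $\Pi_1,\dots,\Pi_{i-1}$. The restriction of $z$ to $\Lambda^\circ$ is $\mathcal F$-measurable.

Put $a=\ell^2r^{1/2}$ and $\rho=n^{-0.75}$. Call slab $k$ a *candidate* if $|kr-\tau_i^\circ|\le\rho$. There are $O(n^{0.05})$ candidates. Let $\mathcal A\in\mathcal F$ be the event that

1. $|R^\circ|\le2u/3$;
2. $\delta_{\Lambda^\circ}(z,3a)\le\rho$;
3. no observation in a candidate slab has a coordinate $l\ne i$ within $\rho$ of $\tau_l^\circ$.

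We first dispose of the complement of $\mathcal A$. By Lemma 2.1, condition 2 fails with probability $\tilde O(n^{-0.025})$.

For each $j$ and each sign, choose a point of $\Lambda^\circ$ at which $\pm(z-\varsigma h\xi_j)$ is within $h$ of its supremum over $\Lambda^\circ$, without using $X_j$. Under conditions 1 and 2, the point for the sign $\chi^\circ$ is within $\rho$ of $\tau^\circ$. So if $X_j$ violates condition 3, two of its coordinates are within $3\rho$ of those of one of two points independent of $X_j$. The total probability of this is $O(n\rho^2)=O(n^{-1/2})$.

By (2.1), almost always the suprema of $\pm z$ over $\Lambda^\circ$, $\Lambda_{i-1}$ and $\Lambda_i$ are within $a$ of one another, and the last two differ by $\tilde O(\varepsilon^{1/2})$. Thus $f(R_{\Lambda_{i-1}})-f(R_{\Lambda_i})$ is $\tilde O(\varepsilon^{1/2})$, and it vanishes when condition 1 fails. The complement of $\mathcal A$ therefore contributes $\tilde O(\varepsilon^{1/2}n^{-0.025})=\tilde O(hn^{-0.02})$.

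In the rest of the proof we work on $\mathcal A$ and ignore events of negligible probability. The active sign on both $\Lambda_{i-1}$ and $\Lambda_i$ is $\chi^\circ$, so
$$f(R_{\Lambda_{i-1}})-f(R_{\Lambda_i})=\chi^\circ f'(R^\circ)\big(M_{\Lambda_{i-1}}^{\chi^\circ}-M_{\Lambda_i}^{\chi^\circ}\big)+\tilde O(a\varepsilon^{1/2}). \tag{4.3}$$
If $(x,t')$ lies in slab $k$ and comes within $a$ of either supremum, then $(kr,t')\in\mathcal N_{\Lambda^\circ}(\chi^\circ z,3a)$. Hence only candidate slabs, and only $t'$ within $\rho$ of $(\tau^\circ)'$, matter.

By condition 3, all such $t'$ count the same observations of a candidate slab, namely those whose other coordinates are at most $(\tau^\circ)'$. Put $\lambda=n\dot G_i(\tau^\circ)$. In this region
$$\chi^\circ z(x,t')=\chi^\circ z((k-1)r,t')+hS_k\big(\lambda(x-(k-1)r)\big)+O(hnr\rho),$$
where $S_k(v)=\pm(N_k(v)-v)$ and $N_k$ counts these observations on the rescaled axis. Note that $nr\rho=O(n^{-0.55})$.

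Put $\nu=\lambda r$ and $\mu=\lambda\varepsilon$. Define $M_k$ and $M_k'$ from $S_k$ and the rescaled points of $\Pi_i$, as in Lemma 4.2. Maximizing over $t'$ gives $\mathcal F$-measurable numbers $b_k$ such that, up to $O(hn^{-0.55})$,
$$M_{\Lambda_{i-1}}^{\chi^\circ}=\max_k(b_k+hM_k),\qquad M_{\Lambda_i}^{\chi^\circ}=\max_k(b_k+hM_k').$$

Given $\mathcal F$, the pairs $(M_k,M_k')$ are independent. By (2.1) and (2.2), the $\mathcal F$-measurable parameters $\nu$, $\mu$ and $m=N_k(\nu)$ satisfy the hypotheses of Lemma 4.2.

The $m$ positions in a slab are conditionally independent, with densities $1+O(r)$ relative to the uniform law. Making them uniform changes their joint law by $O(mr)$ in total variation. This changes the difference of expectations in Lemma 4.2 by $\tilde O(\nu^2r)=\tilde O(n^{-0.4})$, so its conclusion still holds.

Now replace $M_k-c(\mu)$ by $M'_k$ in one candidate slab at a time. We obtain
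$$E\big[M_{\Lambda_{i-1}}^{\chi^\circ}-M_{\Lambda_i}^{\chi^\circ}\mid\mathcal F\big]=hc(\mu)+\tilde O(hn^{0.05}\mu^2\nu^{-1/2})=hc(\mu)+\tilde O(hn^{-0.03}).$$
By (4.1),
$$hc(\mu)=(\varepsilon\dot G_i(\tau^\circ)/2)^{1/2}-h/6+\tilde O(hn^{-0.005}).$$
Insert this in the expectation of (4.3). Restore the complement of $\mathcal A$ at cost $\tilde O(hn^{-0.02})$, and apply Lemma 4.3. ∎

Let $R^*$ denote $R$ with $u$ replaced by $u^*=u+hd/6$.

**Lemma 4.5.** *For admissible $f$ there is a number $\gamma[f]$, depending on $u$ and on the choice of $R$ but not on $n$ or $\varsigma$, such that*
$$Ef(R(\varsigma Z_n))=Ef(R^*(W))+\varsigma h\gamma[f]+O(hn^{-1/4000}).$$

**Proof.** Put
$$\alpha_{n'}=Ef(R_\Pi(W))+(\varepsilon/2)^{1/2}\sum_iA(\dot G_i^{1/2}).$$
Like $\gamma_{n'}$, this depends on $n'$ but not on $n$. Lemmas 3.5 and 4.4 give, for every $n'\in[n,2n]$,
$$Ef(R(\varsigma Z_n))=\alpha_{n'}+\varsigma h\gamma_{n'}-\frac{hd}6A(1)+O(hn^{-1/4000}). \tag{4.4}$$
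The left side does not involve $n'$. Using both signs, we find
$$|\alpha_{n'}-\alpha_n|\le Cn^{-1/2-1/4000},\qquad |\gamma_{n'}-\gamma_n|\le Cn^{-1/4000}.$$
With $f$ and $u$ fixed, these bounds also hold for every larger $n$. Summing along $n,2n,4n,\dots$ shows that both sequences converge, at the same rates. The limit of $\alpha_n$ is $Ef(R(W))$, by continuity of $W$. Call the other limit $\gamma[f]$.

Finally, $R^*=R-\chi hd/6$ unless the active sign changes. By Lemma 2.1, with $\rho=1/2$,
$$Ef(R^*(W))=Ef(R(W))-\frac{hd}6A(1)+\tilde O(h^2).$$
Substitute into (4.4). ∎

## 5. Proof of Theorems 1 and 2.

We must pass from smooth functions to indicators. Counts are integer valued, so a periodic term of order $h$ could appear. The next lemma excludes it. Put $\operatorname{saw}(x)=\frac12-(x-\lfloor x\rfloor)$.

**Lemma 5.1.** *For admissible $f$ and $z=\varsigma Z_n$,*
$$E\big[f'(R(z))\operatorname{saw}(-R(z)/h)\big]\lesssim n^{-0.1}.$$

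**Proof.** Let $0\le\theta\le\Theta=n^{0.1}$. Apply the increasing map $x\mapsto x+\theta x(1-x)/n$ to each coordinate. Call the resulting bijection of the cube $\Psi_\theta$, and let $z^\theta$ be the field computed from the sample $\Psi_\theta(X_k)$, with the same centering $G$.

The moved observations have density $g\,(1+O(\theta/n))$. The Hellinger bound for product measures shows that the two samples are at total variation distance $O(h\theta)$. It therefore suffices to bound the expectation with $z^\theta$ in place of $z$, averaged over $\theta\in[0,\Theta]$.

We have
$$z^\theta(\Psi_\theta t)=z(t)-\varsigma h\theta b(t)+O(h\theta^2/n),\qquad b(t)=\sum_it_i(1-t_i)\dot G_i(t).$$
The function $b$ is Lipschitz. Every point of $Q$ has a coordinate in $[\kappa,1-\kappa]$, so $b\ge c\kappa^d$ on $Q$.

Take $a=Ch\Theta$ with $C$ large. By Lemma 2.1, outside an event of probability $\tilde O(n^{-0.2})$ we have (2.2) and $\delta(z,a)\le n^{-0.4}$. If then $|R(z)|>2u/3$, we have $f'(R(z^\theta))=0$ for every $\theta$. Otherwise, for a near maximizer $\tau\in Q$ of $\chi z$,
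$$R(z^\theta)/h=R(z)/h-\varsigma\theta b(\tau)+O(n^{-0.3}).$$
The average of the sawtooth over $\theta$ is then $\tilde O(1/\Theta)$, while $f'(R(z^\theta))$ varies by only $O(h\Theta)$. ∎

Let $w=(n')^{-1/32000}$, where $n\le n'\le2n$. Fix a smooth kernel $k$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,32000$. Put
$$f_w(x)=\int1\{x+wv\le0\}\,k(v)\,dv .$$
Then $cw^7f_w$ is admissible.

**Lemma 5.2.** *For $Y=\varsigma Z_n$ and for $Y=W$,*
$$P\{R(Y)\le0\}-Ef_w(R(Y))\lesssim hw.$$

**Proof.** Under (2.2), $R$ and $R_Q$ agree after truncation to $[-u/2,u/2]$. We may therefore use $R_Q$.

Let $Y=\varsigma Z_n$, and let $\mathcal G$ record the observations outside $Q_0\cup Q_1$. Let $\theta$ be the number of observations in $Q_0$ if $\varsigma=1$, and in $Q_1$ if $\varsigma=-1$. Then
$$R_Q(Y)=h(\theta-x)$$
for a $\mathcal G$-measurable $x$. Conditionally, $\theta$ is binomial, with success probability $p$ bounded away from 0 and 1. Its standard deviation $\sigma$ satisfies $1/\sigma\lesssim h$ almost always.

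Write $v=(x-E[\theta\mid\mathcal G])/\sigma$, and let $\Phi,\varphi$ be the standard normal distribution function and density. The classical binomial expansion ([20], Chapter VII) is
$$P\{\theta\le x\mid\mathcal G\}=\Phi(v)+\frac{(1-2p)(1-v^2)\varphi(v)}{6\sigma}+\frac{\operatorname{saw}(x)\varphi(v)}\sigma+O(\sigma^{-2}), \tag{5.1}$$
uniformly in $x$.

To obtain $E[f_w(R_Q)\mid\mathcal G]$, convolve (5.1) in $x$ with $k$ at scale $w/h$. By the vanishing moments, the first two terms change by $\tilde O(w^{32000})=\tilde O(h^2)$. An integration by parts shows that the third becomes $\tilde O(h^2/w)$. Hence
$$P\{R_Q\le0\mid\mathcal G\}-E[f_w(R_Q)\mid\mathcal G]=\operatorname{saw}(x)\varphi(v)/\sigma+\tilde O(h^2/w).$$
By (5.1), $P\{\theta=j\mid\mathcal G\}=\varphi(v)/\sigma+\tilde O(hw)$ for $|j-x|\le w/h$. A Riemann sum therefore gives
$$\varphi(v)/\sigma=-hE[f_w'(R_Q)\mid\mathcal G]+\tilde O(hw).$$
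Also $\operatorname{saw}(x)=\operatorname{saw}(-R_Q/h)$. The difference in the lemma thus equals
$$-hE[f_w'(R)\operatorname{saw}(-R/h)]+\tilde O(hw).$$
By Lemma 5.1 the first term is $\tilde O(hw^{-7}n^{-0.1})=\tilde O(hw)$.

For $Y=W$, take the coefficient along the direction $P\{X\le\cdot\mid X\in Q_0\}-P\{X\le\cdot\mid X\in Q_1\}$, which equals 1 on $Q$. Then $R_Q(W)$ is a normal variable of variance at least $c\kappa^d$ plus an independent variable. The vanishing moments give an error $\tilde O(h^2)$. ∎

Combine Lemma 4.5 with Lemma 5.2, using the latter at level $u^*$ for $W$. Extend $\gamma[\cdot]$ to multiples of admissible functions by linearity. Since $w^{-7}n^{-1/4000}=O(n^{-1/32000})$, we obtain
$$P\{R(\varsigma Z_n)\le0\}=P\{R^*(W)\le0\}+\varsigma h\gamma[f_w]+\tilde O(hn^{-1/32000}).$$
Neither probability involves $n'$. As in Lemma 4.5, it follows that $\gamma[f_w]$ converges as $n'\to\infty$, with error $\tilde O(n^{-1/32000})$. Call the limit $\gamma_R(u)$. With $\eta=10^{-5}$, uniformly in $u\ge1/\ell$,
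$$P\{R(\varsigma Z_n)\le0\}=P\{R^*(W)\le0\}+\varsigma h\gamma_R(u)+O(n^{-1/2-\eta}). \tag{5.2}$$

**Proof of Theorem 2.** Take $R=R^+$ in (5.2). ∎

**Proof of Theorem 1.** We have
$$1\{M^+\le u,\ M^-<u\}=1\{\min(R^+,R^-)\le0\}-1\{R^-\le0\}.$$
Apply (5.2) to both terms and average over $\varsigma=\pm1$. The skewness terms cancel. Letting the level decrease to a given $u\ge1/\ell$, we get
$$P\{D_n\le u\}=K(u^*)+O(n^{-1/2-\eta})$$
uniformly.

The process $W(t_1,1,\dots,1)$ is a time-changed Brownian bridge, so
$$K(u)\le Ce^{-c/u^2}. \tag{5.3}$$
Hence $K(2/\ell)$ is negligible. By monotonicity and the result at $u=1/\ell$, both $P\{D_n\le u\}$ and $K(u^*)$ are $O(n^{-1/2-\eta})$ for $0\le u<1/\ell$. ∎

**Proof of the Corollary.** We use two standard facts about Gaussian measures; see [14]. First, $\log K$ is concave. Second, Talagrand's small ball bound states that if the covering numbers in the canonical metric are $O(u^{-b})$, then the oscillation of the field is at most $u$ with probability at least $\exp(-Cu^{-b})$, for $u\le1$. Here $b=2d$ and $W(0)=0$.

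Thus $K$ is positive and locally Lipschitz on $(0,\infty)$, and almost everywhere
$$K'(u)\le2u^{-1}K(u)\,|\log K(u/2)|.$$
By (5.3) and the small ball bound, the right side is bounded. Lebesgue's differentiation theorem now gives
$$\sup_u\,[K(u+x)-K(u)]/x\to\|K'\|_\infty\qquad(x\downarrow0).$$
Apply Theorem 1. ∎

## 6. Examples and Remarks.

Let $k_\alpha$ be the upper $\alpha$ point of $K$. Under (A), the test which rejects when
$$\sup_t|G_n(t)-G(t)|>k_\alpha n^{-1/2}-\frac d{6n}$$
has level $\alpha+O(n^{-1/2-\eta})$. Although $k_\alpha$ depends on the copula, the correction does not. The reason is visible in (4.1): the local variance enters the first term, which disappears with the grid, but not the constant $1/6$.

Kuiper's statistic, a maximum over the two endpoints of an arc, provides a check of the rule "one sixth for each parameter." It is not covered by (A), but its known expansion [13] is, to order $n^{-1/2}$, a displacement by $1/(3n^{1/2})$.

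Some nondegeneracy is necessary. If all coordinates of $X$ are equal, the statistic is one dimensional and the displacement is $1/(6n^{1/2})$. Condition (A) also excludes densities which vanish or become unbounded at the boundary, such as correlated normal copulas, and our proof does not cover them.

We have not tried to optimize $\eta$. The value obtained identifies the correction, but gives no useful numerical guarantee at moderate sample sizes. Finally, our errors are absolute and concern empirical distributions. They do not settle the displacement proposed in [10] for normal random walks under a large deviation normalization.
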